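\documentclass[onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Dee}{{\bf D}}
\newcommand{\SDee}{{\cal D}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\eX}{{\cal X}}
\newcommand{\eY}{{\cal Y}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{{\bf 1}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}
\title{A Short Proof of the Coding Theorem for\\ ``Real'' Slepian-Wolf Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dey, Jaggi and Langberg showed that quantized random linear maps over the reals achieve the Slepian-Wolf rate-region with probability of error $2^{-cn/\log n}$. Their proof rests on the Berry-Esseen theorem. We give a short elementary proof for the same encoders, the same alphabets and the same distributions of matrix entries. Resampling one entry and applying Bessel's inequality yields a single collision bound that is effective at every Hamming distance, and a union bound completes the argument. The proof also covers minimum entropy decoding and coding without time-sharing. We note a necessary correction to the typicality parameter in the original statement.
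\end{abstract}

\section{Introduction}

Slepian and Wolf~\cite{SW} proved that correlated sources can be compressed separately at no cost in total rate, and Csisz\'ar~\cite{Csi} showed that encoders linear over a finite field suffice. Dey, Jaggi and Langberg~\cite{DJL}, extending their conference paper with Shenvi~\cite{SDJL}, obtained the same rates over $\Real$. Their {\em Real Slepian-Wolf Codes} (RSWCs) multiply a source block of length $n$ by a random matrix with entries from a fixed finite set, and quantize each output to about $\frac12\log n$ bits. This links distributed compression to integer programming and compressed sensing.

The difficulty is that such a map is not a universal hash function. The chance that one row fails to separate two blocks depends on their Hamming distance $t$. It must be shown to be $O(1/\sqrt t)$ for large $t$, and bounded away from $1$ for all $t\geq1$. In~\cite{DJL} the first bound comes from extracting identically distributed summands and applying the Berry-Esseen theorem, and the second from a separate argument. Overflow of the quantizer is handled by another decomposition into identically distributed summands, Sanov's theorem and Pinsker's inequality.

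In this work we obtain both bounds at once, in the form $(1+\kappa t)^{-1/2}$ with an explicit $\kappa>0$. The idea is as follows. If a random sum is often near zero, then its sign is noticeably correlated with each of its $t$ summands. But a bounded variable cannot be noticeably correlated with many orthogonal ones. Making this precise takes two displayed formulas. No normal approximation, Fourier analysis, antichain theorem or binomial estimate is needed, and the summands need not be identically distributed. The only inequalities we quote are those of Bessel and Hoeffding, the latter for atypical blocks and overflow.

Section~\ref{sec:back} recalls typical sets and related work. Section~\ref{sec:model} describes the codes and states the results. The main theorem is proved in Section~\ref{sec:proof} and extended to other decoders and networks in Section~\ref{sec:ext}. Section~\ref{sec:concl} concludes.

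\section{Background and Definitions}\label{sec:back}

Throughout, $(\bX,\bY)$ consists of $n$ i.i.d.\ pairs with distribution $p_{X,Y}$ on finite alphabets $\eX,\eY\subset\Real$, where $|\eY|\geq2$. We write $h=H(Y|X)$. Entropies with boldface arguments, such as $H(\by|\bx)$, are those of the empirical distribution. Logarithms are binary. Asymptotic notation and the phrase ``for large $n$'' are uniform over source blocks.

We use Hoeffding's inequality~\cite{Hoe} in the following form. If $W_1,\ldots,W_n$ are independent, have mean zero and satisfy $|W_j|\leq a$, then for $u>0$,
\begin{equation}
\Pr\{|W_1+\cdots+W_n|\geq u\}\leq 2\exp\left(-u^2/(2na^2)\right).\label{eq:hoe}
\end{equation}

\subsection{Typical sets}\label{sec:typ}

For $A\subseteq\eX^n\times\eY^n$ let $A(\bx)=\{\by:(\bx,\by)\in A\}$. The proof in~\cite{DJL} uses two properties of the typical set $A$, and we use the same two. For large $n$,
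\begin{align}
\Pr\{(\bX,\bY)\notin A\}&\leq 2^{-\Omega(n)},\tag{T1}\\
|A(\bx)|&\leq 2^{n(h+2\epsilon)}\quad\mbox{for every }\bx.\tag{T2}
\end{align}
For completeness we check them for both standard notions of typicality.

The {\em strongly typical set} $A_\eta$ contains the pairs whose empirical distribution differs from $p_{X,Y}$ by less than $\eta/(|\eX||\eY|)$ in each entry. The {\em weakly typical set} $A_{\eta,{\rm weak}}$ contains the pairs for which $-\frac1n\log p(\bx,\by)$, $-\frac1n\log p(\bx)$ and $-\frac1n\log p(\by)$ are within $\eta$ of $H(X,Y)$, $H(X)$ and $H(Y)$. Each of these conditions asks an average of bounded i.i.d.\ variables to be near its mean. Hence (\ref{eq:hoe}) gives (T1) for both sets and every $\eta>0$.

The set $A_{\epsilon,{\rm weak}}$ satisfies (T2), because its members have $p(\by|\bx)\geq2^{-n(h+2\epsilon)}$. For strong typicality, recall that for every $\bx$ and $v$,
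\begin{equation}
|\{\by:H(\by|\bx)\leq v\}|\leq(n+1)^{|\eX||\eY|}\,2^{nv}.\label{eq:types}
\end{equation}
Indeed, the first factor bounds the number of joint types, and each $\by$ of a given joint type has probability $2^{-nH(\by|\bx)}$ under the memoryless channel that this type defines. By continuity of entropy, $H(\by|\bx)\leq h+\epsilon$ on $A_\eta$ when $\eta$ is small enough, and then (\ref{eq:types}) gives (T2).

\subsection{Anti-concentration}

Bounds of order $1/\sqrt t$ on the probability that a sum of $t$ independent terms lies in a short interval are classical. Erd\H{o}s~\cite{Erd} treated random signs using Sperner's theorem, and the Kolmogorov-Rogozin inequality~\cite{Rog} covers general distributions. The latter could replace the Berry-Esseen theorem in~\cite{DJL}, but the main step would then still be imported.

Our Lemma~\ref{lem:small} instead adapts the well-known proof that a monotone Boolean function of $t$ bits has total influence at most $\sqrt t$; see~\cite{GL} and~\cite[Ch.~2]{OD}. Deriving anti-concentration from influence bounds is also a known idea. Meka, Nguyen and Vu~\cite{MNV} used it for polynomials, and it underlies the recent argument presented by Grebennikov~\cite{Gre}. What we add is a version that applies directly to an arbitrary finite distribution and stays below $1$ down to $t=1$, together with its use for RSWCs.

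\subsection{Linear measurements of discrete vectors}

Recovering a discrete vector from $O(n/\log n)$ random linear measurements goes back to the work of Erd\H{o}s and R\'enyi~\cite{ER} on coin weighing. Sharp thresholds for the related pooled data problem appear in~\cite{ERKZJ,SC}. Counting near and far competitors separately is standard in this subject, and we retain it from~\cite{DJL}. A cut-off of the form $n/(\log n)^{O(1)}$, like ours, is used in~\cite{FSSZ}. We know of no proof of the RSWC theorem itself other than that of~\cite{SDJL,DJL}.

\section{RSWC Model}\label{sec:model}

We first consider the corner point $(H(X),H(Y|X))$ of the rate-region. Here $\bX$ is conveyed by an ordinary lossless code, so it is known to the decoder.

Fix $\epsilon>0$, a finite set $\SDee\subset\Real$, and a distribution $p_D$ on $\SDee$ that is not a point mass. As in~\cite{DJL}, $p_D$ has mean zero; any other distribution can be centered by translating $\SDee$. For $D\sim p_D$ define the positive constants
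$$
\sigma^2=\E D^2,\qquad \mu=\min_{d\in\SDee}\E|D-d|,\qquad \kappa=\mu^2/\sigma^2 .
$$
For example, $\kappa=1$ for uniform $\pm1$ entries.

\noindent{\bf RSWC Encoder:} This is the encoder of~\cite{DJL}, unchanged. Let
\begin{equation}
m=\left\lceil 2n(h+3\epsilon)/\log n\right\rceil,\label{eq:m}
\end{equation}
and let $\Dee$ be an $m\times n$ matrix with rows $\Dee_i$ and i.i.d.\ entries from $p_D$, independent of the sources. Cut $I_q=(-n^{0.5+\epsilon},n^{0.5+\epsilon})$ into $\lceil n^{0.5+2\epsilon}\rceil$ cells of length $\Delta_n=2n^{-\epsilon}$, the last possibly shorter. Points outside $I_q$ are assigned to the nearest cell. The message $\widehat{\Dee\bY}$ lists the cells of the $m$ coordinates of $\Dee\bY$, using $\lceil(0.5+2\epsilon)\log n\rceil$ bits for each.

\noindent{\bf RSWC Decoder:} Let $A$ be any set satisfying (T1) and (T2), for instance $A_\eta$ with $\eta$ small enough, or $A_{\epsilon,{\rm weak}}$. The {\em typicality decoder} outputs the member of $A(\bX)$ that would produce the received message. It fails unless there is exactly one.

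The probability of error $P_e^n$ is taken over the sources and $\Dee$. The rate is the number of message bits divided by $n$. The main result is Theorem~3 of~\cite{DJL}.

\begin{theorem}\label{thm:main}
There are positive constants $c,\rho$, independent of $n$, such that for large $n$ the RSWC has rate at most $H(Y|X)+\rho\epsilon$ and, under typicality decoding, $P_e^n\leq2^{-cn/\log n}$. One may take $\rho=4h+12\epsilon+4$ and any positive $c<c_0=(h+3\epsilon)\log(1+\kappa)$.
\end{theorem}

\noindent{\bf Remark:} In~\cite{DJL} the decoder uses $A_\eta$ with $\eta=\epsilon$, and (T2) is quoted from~\cite[Theorem 14.2.2]{CT}, which concerns weak typicality. Theorem~\ref{thm:main} includes the choice $\eta=\epsilon$ whenever that quoted bound is true. Without some such condition the statement is false, as the Appendix shows. Decreasing $\eta$ repairs it and affects neither the encoder, nor the rate, nor the error bound.

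The same estimates give Theorems~6--8 of~\cite{DJL}. The {\em minimum entropy decoder} chooses, among all source blocks consistent with what it has received, the one of least joint empirical entropy. A tie counts as an error.

\begin{theorem}\label{thm:ext}
(a) Theorem~\ref{thm:main} also holds under minimum entropy decoding.

(b) Let $Z=(Z_1,\ldots,Z_k)$ be a memoryless source over finite real alphabets, and suppose that $\sum_{i\in L}R_i\geq H(Z_L|Z_{L^c})$ for all $L\subseteq\{1,\ldots,k\}$. Encode the components by independent RSWC encoders, the $i$-th having $R_i$ in place of $h$ in (\ref{eq:m}). Then for large $n$ the rates are at most $R_i+O(\epsilon)$, and $P_e^n\leq2^{-\Omega(n/\log n)}$. This holds under minimum entropy decoding, and under strong typicality decoding with $\eta$ small enough.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

The rate $\frac mn\lceil(0.5+2\epsilon)\log n\rceil$ tends to $(h+3\epsilon)(1+4\epsilon)<h+\rho\epsilon$. For the error, say that $\by'$ {\em collides} with $\by$ if $\widehat{\Dee\by'}=\widehat{\Dee\by}$. Then $P_e^n\leq P_1+P_2$, where $P_1=\Pr\{(\bX,\bY)\notin A\}$ and $P_2$ is the probability that some member of $A(\bX)\setminus\{\bY\}$ collides with $\bY$.

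\noindent{\bf Bounding $P_1$:} By (T1), $P_1\leq2^{-\Omega(n)}$.

\noindent{\bf Bounding $P_2$:} We first consider one row of $\Dee$, without quantization.

\begin{lemma}\label{lem:small}
For large $n$, if $\by,\by'\in\eY^n$ are at Hamming distance $t$, then
$$
P:=\Pr\{|\Dee_i(\by-\by')|\leq\Delta_n\}\leq(1+\kappa t)^{-1/2}.
$$
\end{lemma}
{\bf Proof:}
Write the row as $(D_1,\ldots,D_n)$ and put $S=\sum_jD_j(y_j-y'_j)$. Let $G=0$ if $|S|\leq\Delta_n$, and let $G$ be the sign of $S$ otherwise. Thus $\E G^2=1-P$.

Fix $j$ with $y_j\neq y'_j$. Replace $D_j$ by an independent copy $D_j'$, and let $G'$ be the resulting value of $G$. Since $G$ is monotone in $D_j$, the product $(G-G')(D_j-D_j')$ is either always nonnegative or always nonpositive. If $D_j'\neq D_j$, the replacement moves $S$ by more than $2\Delta_n$, because $\SDee$ and $\eY$ are finite and $\Delta_n\to0$. In that case $G$ and $G'$ are not both zero, so $|G-G'|\geq\one_{G=0}+\one_{G'=0}$. Therefore
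$$
2\,|\E[GD_j]|=\big|\E[(G-G')(D_j-D_j')]\big|
\geq\E\big[(\one_{G=0}+\one_{G'=0})\,|D_j-D_j'|\big]\geq2\mu P .
$$
The equality holds because $\E[G'D_j']=\E[GD_j]$ and, by independence, $\E[GD_j']=\E[G'D_j]=0$. For the last step, average first over $D_j'$ in the term containing $G$, and first over $D_j$ in the term containing $G'$.

This holds for $t$ values of $j$. The variables $D_j/\sigma$ are orthonormal, so Bessel's inequality gives
$$
\kappa tP^2\leq\sum_j\big(\E[GD_j/\sigma]\big)^2\leq\E G^2=1-P\leq1-P^2 .
$$
Solving for $P$ proves the lemma.
\done

Quantization costs only a constant factor over all $m$ rows together.

\begin{lemma}\label{lem:coll}
For large $n$, two blocks $\by,\by'$ at Hamming distance $t$ collide with probability at most $q(t):=e\,(1+\kappa t)^{-m/2}$.
\end{lemma}
{\bf Proof:}
If $\Dee_i\by$ and $\Dee_i\by'$ are assigned the same cell, then either they differ by at most $\Delta_n$, or one of them lies outside $I_q$. By (\ref{eq:hoe}) with $a=\max_{d\in\SDee,y\in\eY}|dy|$, the second event has probability at most $4\exp(-n^{2\epsilon}/(2a^2))$, which is below $\frac1n(1+\kappa n)^{-1/2}$ for large $n$. By Lemma~\ref{lem:small}, each row thus fails to separate the blocks with probability at most $(1+\frac1n)(1+\kappa t)^{-1/2}$. The rows are independent, and $(1+\frac1n)^m\leq e$ once $m\leq n$.
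\done

Now condition on $(\bX,\bY)=(\bx,\by)$ and set $r=\lfloor n/\log^3n\rfloor$. At most $(n|\eY|)^r$ blocks lie within distance $r$ of $\by$, since each is reached by choosing a position and writing a symbol $r$ times. Apply the union bound, with $q(1)$ for these competitors and $q(r)$ for the rest of $A(\bx)$. By (T2),
\begin{equation}
P_2\leq(n|\eY|)^r\,q(1)+2^{n(h+2\epsilon)}\,q(r).\label{eq:union}
\end{equation}
From (\ref{eq:m}) and $\log(1+\kappa r)=(1-o(1))\log n$ we have
\begin{equation}
(n|\eY|)^r=2^{o(n/\log n)},\qquad
q(1)\leq e\,2^{-c_0n/\log n},\qquad
q(r)\leq2^{-n(h+3\epsilon-o(1))}.\label{eq:three}
\end{equation}
The two terms of (\ref{eq:union}) are therefore at most $2^{-(c_0-o(1))n/\log n}$ and $2^{-(\epsilon-o(1))n}$. Hence $P_1+P_2\leq2^{-cn/\log n}$ for every $c<c_0$ and large $n$. This proves Theorem~\ref{thm:main}.
\done

\section{Universal decoding and other source networks: Proof of Theorem~\ref{thm:ext}}\label{sec:ext}

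\noindent{\bf Part (a):} Take $A=\{(\bx,\by):H(\by|\bx)\leq h+\epsilon\}$. It satisfies (T2) by (\ref{eq:types}), and (T1) because it contains some $A_\eta$. Whenever the typicality decoder for this $A$ is correct, every other block consistent with the message lies outside $A(\bX)$, and so has larger empirical entropy jointly with $\bX$. The minimum entropy decoder is then correct too.

\noindent{\bf Part (b):} The rates are computed as before. Lemma~\ref{lem:coll} and (\ref{eq:three}) apply to the $i$-th encoder with $R_i$ in place of $h$; call its collision bound $q_i$. Define strong typicality over the product alphabet, with $\eta$ so small that each typical $\bz=(\bz_1,\ldots,\bz_k)$ satisfies $|H(\bz_M)-H(Z_M)|\leq\epsilon$ for all $M\subseteq\{1,\ldots,k\}$.

The source output is atypical with probability $2^{-\Omega(n)}$, so fix a typical $\bz$. Either decoder can err only if some $\bz'\neq\bz$ with $H(\bz')\leq H(Z)+\epsilon$ produces the same $k$ messages. Classify the candidates $\bz'$ by the set $L$ of indices $i$ for which $\bz_i'$ is at distance more than $r$ from $\bz_i$. For each $L$ there are $2^{o(n/\log n)}$ choices of $\bz'_{L^c}$.

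If $L$ is empty, each candidate differs from $\bz$ in some component, and produces the same messages with probability at most $\max_iq_i(1)$. This class contributes $2^{-\Omega(n/\log n)}$.

If $L$ is nonempty, note that $\bz'_{L^c}$ and $\bz_{L^c}$ differ in at most $kr=o(n)$ positions. Uniform continuity of entropy gives $H(\bz'_{L^c})\geq H(Z_{L^c})-\epsilon-o(1)$, and so
$$
H(\bz'_L|\bz'_{L^c})=H(\bz')-H(\bz'_{L^c})\leq H(Z_L|Z_{L^c})+2\epsilon+o(1).
$$
Put $R_L=\sum_{i\in L}R_i$. By (\ref{eq:types}), the class has at most $2^{n(R_L+2\epsilon+o(1))}$ members. Since the encoders are independent, each member produces the same messages with probability at most $\prod_{i\in L}q_i(r)\leq2^{-n(R_L+3\epsilon-o(1))}$. This class contributes $2^{-\Omega(n)}$. Summing over the $2^k$ classes finishes the proof.
\done

The case $k=2$ gives the whole Slepian-Wolf rate-region without time-sharing. In a normal source network without helpers~\cite{CK}, each decoder must reproduce exactly the sources whose messages it receives, and the rate-region consists of the inequalities in (b) for every decoder. Applying (b) to each of the finitely many decoders shows that RSWCs achieve this region as well.

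\section{Conclusion}\label{sec:concl}

The RSWC theorem does not depend on the outputs of the encoder being approximately Gaussian. Monotonicity and orthogonality already show that a row supplies about $\frac12\log(1+\kappa t)$ bits of discrimination against a block at distance $t$. The value of this quantity for $t$ near $n$ accounts for the optimal rate, and its value at $t=1$ accounts for the error bound $2^{-cn/\log n}$.

\appendix[The typicality parameter cannot always equal $\epsilon$]

This example justifies the remark after Theorem~\ref{thm:main} and is not used in the proofs. It is a standard pigeonhole argument; compare~\cite[Theorem 1.1]{FSSZ}.

Let $0<\epsilon\leq2^{-64}$, $|\eX|=1$, $\eY=\{-1,0,1\}$ and $\SDee=\{-1,1\}$. Take any $p_Y$ with $p_Y(0)>1/2$ and $H(Y)\leq\epsilon$; it may have full support. Then $m\leq8\epsilon n/\log n+1$. With probability tending to $1$, the source block $\by$ has at least $n/2$ zeros, and each of its symbol frequencies differs from $p_Y$ by less than $\epsilon/12$. Fix such a $\by$ and any matrix $\Dee$.

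Let $s=\lfloor\epsilon n/8\rfloor$. The number of $s$-element sets $J$ of zero positions of $\by$ is at least $(n/(2s))^s\geq2^{66s}$. Writing $\one_J$ for the indicator vector, $\Dee\one_J$ takes at most $(s+1)^m\leq n2^{8\epsilon n}$ values, which is fewer for large $n$. Hence $\Dee\one_J=\Dee\one_{J'}$ for two distinct such sets.

The block $\by'=\by+\one_J-\one_{J'}$ lies in $\eY^n$, differs from $\by$, and satisfies $\Dee\by'=\Dee\by$. Its frequencies differ from $p_Y$ by less than $\epsilon/12+2s/n\leq\epsilon/3$. So both blocks belong to $A_\epsilon(\bx)$, and the decoder based on $A_\epsilon$ fails with probability tending to $1$.

\begin{thebibliography}{99}
\bibitem{SW} D.~Slepian and J.~K.~Wolf, ``Noiseless coding of correlated information sources,'' {\em IEEE Trans. Inform. Theory}, vol.~19, pp.~471--480, 1973.
\bibitem{Csi} I.~Csisz\'ar, ``Linear codes for sources and source networks: Error exponents, universal coding,'' {\em IEEE Trans. Inform. Theory}, vol.~28, pp.~585--592, 1982.
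\bibitem{DJL} B.~K.~Dey, S.~Jaggi, and M.~Langberg, ``\,`Real' Slepian-Wolf codes,'' arXiv:0810.1424, 2008.
\bibitem{SDJL} S.~Shenvi, B.~K.~Dey, S.~Jaggi, and M.~Langberg, ``\,`Real' Slepian-Wolf codes,'' in {\em Proc. IEEE Int. Symp. Inform. Theory}, Toronto, 2008.
\bibitem{Hoe} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' {\em J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{Erd} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' {\em Bull. Amer. Math. Soc.}, vol.~51, pp.~898--902, 1945.
\bibitem{Rog} B.~A.~Rogozin, ``An estimate for concentration functions,'' {\em Theory Probab. Appl.}, vol.~6, pp.~94--97, 1961.
\bibitem{GL} C.~Gotsman and N.~Linial, ``Spectral properties of threshold functions,'' {\em Combinatorica}, vol.~14, pp.~35--50, 1994.
\bibitem{OD} R.~O'Donnell, {\em Analysis of Boolean Functions}. Cambridge University Press, 2014.
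\bibitem{MNV} R.~Meka, O.~Nguyen, and V.~Vu, ``Anti-concentration for polynomials of independent random variables,'' {\em Theory of Computing}, vol.~12, no.~11, pp.~1--17, 2016.
\bibitem{Gre} A.~Grebennikov, ``Optimal bound for the polynomial Littlewood-Offord problem,'' arXiv:2610.08708, 2026.
\bibitem{ER} P.~Erd\H{o}s and A.~R\'enyi, ``On two problems of information theory,'' {\em Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~8, pp.~229--243, 1963.
\bibitem{ERKZJ} A.~El~Alaoui, A.~Ramdas, F.~Krzakala, L.~Zdeborov\'a, and M.~I.~Jordan, ``Decoding from pooled data: Sharp information-theoretic bounds,'' arXiv:1611.09981, 2016.
\bibitem{SC} J.~Scarlett and V.~Cevher, ``Phase transitions in the pooled data problem,'' arXiv:1710.06766, 2017.
\bibitem{FSSZ} A.~Ferber, A.~Sah, M.~Sawhney, and Y.~Zhu, ``Sparse recovery properties of discrete random matrices,'' arXiv:2203.06115, 2022.
\bibitem{CT} T.~M.~Cover and J.~A.~Thomas, {\em Elements of Information Theory}. Wiley, 1991.
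\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Towards a general theory of source networks,'' {\em IEEE Trans. Inform. Theory}, vol.~26, pp.~155--165, 1980.
\end{thebibliography}

\end{document}
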